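\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\fav}{fav}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\items}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Envy-Free Allocations under Local Renaming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents have arbitrary valuations over $m$ indivisible items, and that $n$ divides $m$. If each agent's items are renamed by an independent, uniformly random permutation, then an envy-free allocation is known to exist with high probability as $m$ grows. Such a renaming, however, erases all agreement about which items are valuable. We ask how much of this agreement can be kept.

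Place the items in a common order, and call a random valuation \emph{$\eps$-neutral} if swapping the names of two adjacent items changes the probability of any event by a factor of at most $e^{\eps}$. We prove that independent $\eps$-neutral agents have an envy-free allocation with probability $1-O(n^3\log n\cdot(n\eps+1/m))$. For fixed $n$ and $\eps\le1$, the failure probability is tight up to a constant. In particular, for fixed $n$ it suffices to perturb worst-case valuations by Mallows permutations that move items a distance of about $1/\eps$, where $1/\eps$ may grow arbitrarily slowly with $m$. In contrast, agents who start from a common ranking are unlikely to have an SD-envy-free allocation when $n$ is fixed and $1/\eps\le(\ln m)/(2n)$. We also treat valuations that are approximately neutral within large blocks of items, and show that the errors of different blocks do not add up. For uniform renaming ($\eps=0$), our bound lowers the number of items known to suffice from $\omega(n^{360})$ to $\omega(n^3\log n)$.
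\end{abstract}

\section{Introduction}

A set $\items$ of $m$ indivisible items is to be divided among $n$ agents, and agent $i$ evaluates bundles by a function $v_i:2^{\items}\to\mathbb{R}$. An allocation $(A_1,\dots,A_n)$ is \emph{envy-free} if $v_i(A_i)\ge v_i(A_j)$ for all $i$ and $j$. One item that everybody covets can rule out such an allocation. A line of work that began with Dickerson et al.~\cite{DGK} therefore asks whether envy-free allocations exist for typical valuations.

Benad\`e, Halpern, Psomas and Verma~\cite{BHPV} found a way to pose this question for valuations that are not additive. An adversary chooses the valuations, and then each agent's items are renamed by an independent, uniformly random permutation. When $n$ divides $m$, they proved that envy-free allocations exist with high probability for two agents with arbitrary valuations, and for $n$ agents with order-consistent valuations and $m\in\omega(n^2)$. Manurangsi~\cite{Man} recently handled arbitrary valuations for every $n$, with a failure probability of $O(n^2/m^{1/180})$.

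The model of~\cite{BHPV} is designed to be \emph{neutral}: before the valuations are drawn, no item differs from any other. This disposes of the coveted item, but the price is high. After a uniform renaming, an agent is as likely to prefer a spoon to a house as the other way around. Real agents tend to agree on the rough worth of an item, and to disagree only about items that are comparable. Our question is whether that small amount of disagreement is enough. \emph{Does envy-freeness need all items to be interchangeable, or only neighboring ones?}

\subsection{Our Contribution}

We show that neighboring ones suffice. Throughout the paper we assume that $n$ divides $m$. This cannot be avoided, as the valuation $v(S)=|S|$ shows~\cite{BHPV}.

\paragraph{Our model.}
The items $1,\dots,m$ are listed in an order that is common to all agents, for instance by market price. A distribution over valuations is \emph{$\eps$-neutral} if exchanging the names of items $j$ and $j+1$ changes the probability of every event by a factor of at most $e^\eps$. Uniform renaming is $0$-neutral. Once $\eps>0$, items that are far apart may be treated very differently.

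The main example is \emph{Mallows renaming}. Here a worst-case valuation is renamed by a permutation $\pi$ drawn with probability proportional to $e^{-\eps\inv(\pi)}$, where $\inv(\pi)$ counts inversions. This interpolates between the model of~\cite{BHPV}, at $\eps=0$, and the worst case, as $\eps\to\infty$. A given item moves $t$ or more places with probability at most $2e^{-\eps t}$, however large $m$ is~\cite{BP}.

\paragraph{EF allocations under local neutrality.}
In Theorem~\ref{thm:line} we prove that independent $\eps$-neutral agents fail to have an envy-free allocation with probability
\[
O\bigl(n^3\log n\cdot(n\eps+1/m)\bigr).
\]
The valuations need not be additive or monotone. The noise that is needed does not grow with the number of items: for a fixed number of agents and all large $m$, moving items a constant distance already gives an envy-free allocation with probability $0.99$. Independence can also be relaxed, since an adversary may choose each agent's distribution after seeing the valuations of the earlier agents. At $\eps=0$ the bound is $O(n^3\log n/m)$, which improves on~\cite{Man} and has the optimal dependence on $m$.

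Theorem~\ref{thm:blocks} replaces the order by a partition into blocks, each of size at least $b$ and divisible by $n$. We assume that, for each single block, the distribution of a valuation is dominated by one that is neutral on that block, up to a factor $\lambda$ and an additive error $\delta$. The failure probability is then $O(n^2\log n\cdot(\lambda n/b+\delta))$. The number of blocks does not appear, and no independence between blocks is assumed.

\paragraph{The proof.}
We cut the items into short cells and consider only allocations that split each cell evenly. All bundles of such an allocation look alike on a large scale, which is where the agents agree. We then add the agents one at a time, keeping the set $G$ of allocations in which the agents so far have different favorite bundles. The set $G$ may be very complicated, but it has density $e^{-O(n)}$. The key step, Lemma~\ref{lem:many}, shows that the favorite of a new agent is likely to be a free bundle on a good part of \emph{any} set this large.

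The difficulty is that the new agent is only approximately neutral on each block, and there may be arbitrarily many blocks. We reveal a random element of $G$ block by block and follow a convex potential. The expected loss of potential in a block is a small multiple of the information that $G$ carries about that block (Lemma~\ref{lem:one}). By the chain rule for relative entropy, this information sums to $O(n)$ over all blocks.

\paragraph{Tightness, groups, and SD-envy-freeness.}
For $\eps\le 1$, Mallows renaming can fail with probability $\Omega(\min\{1,n^2(\eps+1/m)\})$ (Theorem~\ref{thm:lower}). So for fixed $n$ the worst-case failure probability is $\Theta(\eps+1/m)$. We do not determine the exact dependence on $n$. Our method also applies when $N$ agents form a fixed number of groups and each group shares a bundle (Theorem~\ref{thm:groups}). If no group holds more than two thirds of the agents, the worst-case failure probability is $\Theta(\min\{1,N^2(\eps+1/m)\})$.

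The results of~\cite{BHPV} for more than two agents go through the stronger notion of SD-envy-freeness. This route is closed when the noise is very local. For fixed $n$ and a common initial ranking, SD-envy-free allocations are unlikely to exist when $1/\eps\le(\ln m)/(2n)$ (Theorem~\ref{thm:sd}). Envy-free allocations are likely to exist as soon as $1/\eps\to\infty$.

\subsection{Related Work}

For additive valuations with independent values, the existence of envy-free allocations was studied by Dickerson et al.~\cite{DGK}, Manurangsi and Suksompong~\cite{MS21}, and Bai and G\"olz~\cite{BG}. Manurangsi and Suksompong~\cite{MS17} considered groups of agents. Several additive models allow agents to agree about items. Farhadi et al.~\cite{FGH} give each item its own distribution and study maximin shares. Bai et al.~\cite{BFGP} add random boosts to worst-case values. Dang et al.~\cite{DHM} allow values that are correlated across agents and independent across items.

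For arbitrary valuations, the closest works are~\cite{BHPV} and~\cite{Man}, and both depend on exact symmetry. The former counts the automorphisms of a hypergraph. The latter is a second moment argument, which uses the fact that a renamed pair of bundles is uniformly distributed given the size of its intersection. Neither property survives local noise. We know of no earlier result of this kind for arbitrary valuations under a non-uniform renaming. Noise of the Mallows type~\cite{Mal} is standard in the smoothed analysis of voting~\cite{Xia,FHP}.

Our definitions of approximate neutrality have the same form as differential privacy~\cite{DMNS}. The eigenvalue multiplicity argument in Claim~\ref{clm:high} is the one behind Gowers's quasirandom groups~\cite{Gow}. Lemma~\ref{lem:many} is related to theorems which say that a dense set is sampled well by an object in \emph{uniformly} random position, such as those of Klartag and Regev~\cite{KR} and Eberhard~\cite{Ebe}. The proof of Theorem~\ref{thm:sd} uses the known regenerative structure of Mallows permutations~\cite{BB}.

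\section{Preliminaries}

Let $\items=[m]$, and let $n\ge2$ divide $m$. A \emph{valuation} is any function $v:2^\items\to\mathbb{R}$. An \emph{allocation} is an ordered partition $(A_1,\dots,A_n)$ of $\items$. We identify it with the map $x:\items\to[n]$ for which $A_a=x^{-1}(a)$. It is \emph{envy-free} (EF) if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$.

For a permutation $\pi$ of $\items$, the renamed valuation is $v^\pi(S)=v(\pi^{-1}(S))$, so that $(v^\pi)^\sigma=v^{\sigma\pi}$. If $v$ has distribution $\mu$, then $\mu^\pi$ denotes the distribution of $v^\pi$. We write $\mu\le c\mu'$ if $\mu(E)\le c\mu'(E)$ for every event $E$. The group of permutations that fix every item outside a set $B$ is $\Sym(B)$.

\begin{definition}[Local neutrality]
Let $\eps\ge0$. A distribution $\mu$ over valuations is \emph{$\eps$-neutral} if $\mu^\tau\le e^\eps\mu$ for every transposition $\tau=(j,j+1)$ with $1\le j<m$.
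\end{definition}

A permutation $\pi$ is a product of $\inv(\pi)$ adjacent transpositions. An $\eps$-neutral distribution therefore satisfies
\begin{equation}\label{eq:inv}
\mu^\pi\le e^{\eps\inv(\pi)}\mu .
\end{equation}

\begin{definition}[Neutrality on a block]
Let $\lambda\ge1$ and $\delta\ge0$. A distribution $\mu$ is \emph{$(\lambda,\delta)$-neutral on $B\subseteq\items$} if there is a distribution $\mu_B$, invariant under $\Sym(B)$, such that
\begin{equation}\label{eq:dom}
\mu(E)\le\lambda\mu_B(E)+\delta\qquad\text{for every event $E$.}
\end{equation}
\end{definition}

Integrating~\eqref{eq:dom} over the level sets of a function $L$ with values in $[0,c]$ gives
\begin{equation}\label{eq:dom2}
\E_\mu L\le\lambda\E_{\mu_B}L+\delta c .
\end{equation}

Under \emph{$\eps$-Mallows renaming}, agent $i$ has the valuation $v_i^{\pi_i}$, where $v_i$ is fixed and the $\pi_i$ are independent with $\Pr[\pi_i=\pi]\propto e^{-\eps\inv(\pi)}$. This valuation is $\eps$-neutral, because $\inv(\tau\pi)=\inv(\pi)\pm1$ for every adjacent transposition $\tau$.

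We use a few standard facts about the relative entropy $\KL(\gamma\|\nu)$, measured in nats~\cite{BLM}. These are the chain rule, Pinsker's inequality $\|\gamma-\nu\|_1^2\le2\KL(\gamma\|\nu)$, and the variational inequality
\begin{equation}\label{eq:dv}
\E_\gamma\xi\le\KL(\gamma\|\nu)+\ln\E_\nu e^{\xi}\qquad\text{for every function $\xi$.}
\end{equation}
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say that $n$ is fixed.

\section{Locally Neutral Valuations}\label{sec:main}

Our two main theorems are stated in terms of conditional distributions, so they cover independent agents as a special case. Nothing is assumed about the first agent.

\begin{theorem}\label{thm:line}
Let $n$ divide $m$. Suppose that for every $i\ge2$, the conditional distribution of $v_i$ given $v_1,\dots,v_{i-1}$ is almost surely $\eps$-neutral. Then
\[
\Pr[\text{no EF allocation exists}]\le O\left(n^3\log n\cdot\left(n\eps+\frac1m\right)\right).
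\]
\end{theorem}

\begin{theorem}\label{thm:blocks}
Fix a partition of $\items$ into blocks whose sizes are divisible by $n$ and at least $b$. Suppose that for every $i\ge2$, the conditional distribution of $v_i$ given $v_1,\dots,v_{i-1}$ is almost surely $(\lambda,\delta)$-neutral on each block. Then
\[
\Pr[\text{no EF allocation exists}]\le O\left(n^2\log n\cdot\left(\frac{\lambda n}{b}+\delta\right)\right).
\]
\end{theorem}

Both theorems follow from one lemma. We set up the notation for it and derive the theorems here. The lemma is proved in Sections~\ref{sec:many} and~\ref{sec:one}.

\paragraph{Layouts.}
Let $k\ge1$ be an integer. A \emph{$k$-layout} is a partition of $\items$ into \emph{blocks}, together with a partition of each block into \emph{cells} of sizes $2n$ and $3n$, such that each block has at least $k$ cells of each size. Every integer that is at least $2$ is a sum of twos and threes. So any set whose size is a multiple of $n$ and at least $n(5k+2)$ can serve as a block.

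For a cell $c$, let $X_c$ be the set of maps $c\to[n]$ that give every bundle the same number of items, namely two or three. For a block $B$, let $\Omega_B=\prod_{c\subseteq B}X_c$. Then $\Omega=\prod_B\Omega_B$ is the set of allocations that split every cell evenly. We write $\nu_c$, $\nu_B$ and $\nu$ for the uniform distributions on these sets.

A \emph{move} of a block $B$ is a permutation of $\items$ of one of the following two kinds.
\begin{itemize}
\item An element of the group $\Gamma_B=\prod_{c\subseteq B}\Sym(c)$.
\item An \emph{exchange}, which swaps two cells of $B$ of equal size, preserves the order of the items in each, and fixes all other items.
\end{itemize}
The inverse of a move is a move, and for each move $\pi$ the map $x\mapsto x\circ\pi$ is a bijection of $\Omega_B$.

\begin{definition}
A distribution $\mu$ is \emph{$\eta$-regular} for a $k$-layout if there are $\Lambda,\lambda\ge1$ and $\delta\ge0$ with
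\[
\frac{57\lambda\Lambda^2}{k}+9\delta\le\eta
\]
such that the following holds. For each block $B$ there is a distribution $\mu_B$ that satisfies~\eqref{eq:dom}, and that satisfies $\mu_B^\pi\le\Lambda\mu_B$ for every move $\pi$ of $B$.
\end{definition}

\paragraph{Ties.}
Given a valuation, sort all bundles by value, break ties by an independent uniformly random order on $2^\items$, and replace each value by its rank. An allocation that is EF for the new valuations is EF for the old ones. The operation commutes with renaming in distribution. Applied to $\mu$ and to each $\mu_B$, it therefore preserves $\mu_B^\pi\le\Lambda\mu_B$, and by~\eqref{eq:dom2} it preserves~\eqref{eq:dom}. From now on in this section, we assume that valuations have no ties.

Let $\fav_v(x)\in[n]$ be the index of the bundle of $x\in\Omega$ that is best according to $v$. Two symmetries will be used. First,
\begin{equation}\label{eq:equi}
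\fav_{v^\pi}(x)=\fav_v(x\circ\pi)\qquad\text{for every move $\pi$.}
\end{equation}
Second, relabeling the bundles preserves $\nu$ and relabels the favorite in the same way. In particular, $\fav_v(x)$ is uniform on $[n]$ for every fixed $v$ when $x\sim\nu$. The next lemma says that, for most $v$, a weak form of this persists on a given large subset of $\Omega$.

\begin{lemma}\label{lem:many}
Let $\mu$ be $\eta$-regular. Fix nonempty sets $G\subseteq\Omega$ and $I\subseteq[n]$, and let $p=|I|/n$. Then
\[
\Pr_{v\sim\mu}\left[\nu\bigl(\fav_v\in I\mid G\bigr)<\frac p4\right]\le\frac{2\eta}{p}\,\ln\frac1{\nu(G)} .
\]
\end{lemma}

\begin{proposition}\label{prop:main}
Fix a $k$-layout. Suppose that for every $i\ge2$, the conditional distribution of $v_i$ given $v_1,\dots,v_{i-1}$ is almost surely $\eta$-regular. Then with probability at least $1-5\eta n^2(1+\ln n)$, the $n$ agents have distinct favorites in at least a $(4e)^{-n}$ fraction of the allocations in $\Omega$. In particular, an EF allocation exists.
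\end{proposition}

\begin{proof}
For $0\le t\le n$, let $z_t$ be the fraction of $\Omega$ on which the first $t$ agents have distinct favorites. Let $G_t$ be the set of allocations in which their favorites are the bundles $1,\dots,t$ in some order. Relabeling the bundles shows that
\[
z_t=\binom nt\nu(G_t)\qquad\text{and, for $t<n$,}\qquad z_{t+1}=\binom nt\,\nu\bigl(G_t\cap\{\fav_{v_{t+1}}>t\}\bigr).
\]
Say that step $t$ \emph{succeeds} if $G_t$ is nonempty and $\nu(\fav_{v_{t+1}}>t\mid G_t)\ge(n-t)/(4n)$. Step $0$ always succeeds. If steps $0,\dots,t-1$ succeed, then $z_t\ge\prod_{s<t}\frac{n-s}{4n}$. Since $n^t/t!\le e^n$, this gives
\begin{equation}\label{eq:dense}
\nu(G_t)\ge\frac{t!}{(4n)^t}\ge(4e)^{-n}.
\end{equation}

The set $G_t$ and the outcomes of the earlier steps are determined by the first $t$ agents. Condition on their valuations and their tie-breaking, and suppose that the earlier steps succeeded. We apply Lemma~\ref{lem:many} to $G_t$ and $I=\{t+1,\dots,n\}$. As $\ln(4e)\le5/2$, step $t$ fails with conditional probability at most $5\eta n^2/(n-t)$. Summing over $t$, all steps succeed with probability at least $1-5\eta n^2(1+\ln n)$. In that case~\eqref{eq:dense} holds for $t=n$. Take any allocation in $G_n$ and give each agent her favorite bundle. The result is EF.
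\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let
\[
k=\left\lfloor\min\left\{\frac1{84n^2\eps},\frac m{7n}\right\}\right\rfloor,
\]
where $1/0=\infty$. If $k=0$, the claimed bound is trivial. Otherwise $m\ge n(5k+2)$. Cut $\items$ into intervals of size $n(5k+2)$, and merge any remainder into the last one. These are the blocks, and each has size at most $14nk$. Cut each block into cells that are intervals.

An element of $\Gamma_B$ has at most $\sum_{c}|c|^2/2\le(3n/2)|B|\le21n^2k$ inversions. An exchange moves at most $6n$ items, and each of its inversions is a pair in $B$ that contains a moved item. So it has at most $6n|B|\le84n^2k$ inversions. By~\eqref{eq:inv}, an $\eps$-neutral $\mu$ satisfies $\mu^\pi\le e\mu$ for every move $\pi$. Taking $\mu_B=\mu$, $\Lambda=e$, $\lambda=1$ and $\delta=0$, we see that $\mu$ is $\eta$-regular for
\begin{equation}\label{eq:eta}
\eta=\frac{57e^2}{k}\le114e^2\left(84n^2\eps+\frac{7n}m\right).
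\end{equation}
Proposition~\ref{prop:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Let $k=\lfloor b/(7n)\rfloor$. If $k=0$, the bound is trivial. Otherwise the given blocks extend to a $k$-layout. Every move of $B$ lies in $\Sym(B)$, so we may take $\Lambda=1$ and $\eta=57\lambda/k+9\delta\le798\lambda n/b+9\delta$. Now apply Proposition~\ref{prop:main}.
\end{proof}

The proof also gives an algorithm. Sample $x\sim\nu$, ask each agent for the values of the $n$ bundles, and look for a perfect matching between agents and their most valued bundles. On the event of Proposition~\ref{prop:main}, the expected number of samples needed is at most $(4e)^n$, whatever the number of items.

\subsection{Errors do not add up over blocks: The proof of Lemma~\ref{lem:many}}\label{sec:many}

We need an estimate for a single block $B$. For a function $w:\Omega_B\to\mathbb{R}$ and a move $\pi$, let $w^\pi(x)=w(x\circ\pi)$. Call a random function $w$ \emph{$\Lambda$-symmetric} if, for every move $\pi$ of $B$, the distribution of $w^\pi$ is at most $\Lambda$ times that of $w$.

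\begin{lemma}\label{lem:one}
Let $B$ be a block of a $k$-layout, let $\gamma$ be a fixed distribution on $\Omega_B$, and let $\kappa=\KL(\gamma\|\nu_B)$. Every $\Lambda$-symmetric random function $w$ on $\Omega_B$ satisfies
\[
\E_w\left[\frac{(\E_\gamma w-\E_{\nu_B}w)^2}{\Var_{\nu_B}w}\right]\le\frac{25\Lambda^2\kappa}{k},
\]
where $0/0=0$.
\end{lemma}

We prove Lemma~\ref{lem:one} in Section~\ref{sec:one}. Here we deduce Lemma~\ref{lem:many} from it.

Number the blocks $B_1,\dots,B_r$, write $x=(x_1,\dots,x_r)$ with $x_j\in\Omega_{B_j}$, and abbreviate $\nu_{B_j}$ to $\nu_j$. Let $\gamma$ be the uniform distribution on $G$. For a prefix $y=(x_1,\dots,x_{j-1})$ that has positive probability under $\gamma$, let $\gamma_{j,y}$ be the conditional distribution of $x_j$ given $y$, and put $\kappa_j(y)=\KL(\gamma_{j,y}\|\nu_j)$. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_{j=1}^r\E_{y\sim\gamma}\kappa_j(y)=\KL(\gamma\|\nu)=\ln\frac1{\nu(G)} .
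\end{equation}

For a valuation $v$, define
\[
M_j(x_1,\dots,x_j)=\nu\bigl(\fav_v\in I\mid x_1,\dots,x_j\bigr).
\]
Then $M_0=p$, and $M_r$ is the indicator of $\fav_v\in I$. The sequence $M_j$ is a martingale under $\nu$, but it may drift downward under $\gamma$. We follow $\psi(M_j)$ instead, where $\psi(t)=t+t^2$. The convexity of $\psi$ creates an upward drift that pays for most of the downward one.

Fix $j$ and a prefix $y$. Let $f=M_j(y,\cdot)$, a function from $\Omega_{B_j}$ to $[0,1]$, and set
\[
w=\psi(f),\qquad s=\Var_{\nu_j}f,\qquad D=\E_{\gamma_{j,y}}w-\E_{\nu_j}w,\qquad L_j(v,y)=\max\{0,-D-s\}.
\]
Since $\E_{\nu_j}f=M_{j-1}(y)$, we have $\E_{\nu_j}w=\psi(M_{j-1}(y))+s$. Hence
\begin{equation}\label{eq:step}
\E_{\gamma_{j,y}}\psi(M_j(y,\cdot))=\psi(M_{j-1}(y))+s+D\ge\psi(M_{j-1}(y))-L_j(v,y).
\end{equation}

\begin{claim}\label{clm:loss}
For every $j$ and $y$, it holds that $\E_{v\sim\mu}L_j(v,y)\le\eta\,\kappa_j(y)$.
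\end{claim}

\begin{proof}
Write $L=L_j(v,y)$ and $\kappa=\kappa_j(y)$. The function $\psi$ is $3$-Lipschitz on $[0,1]$, so $\Var_{\nu_j}w\le9s$. We bound $L$ in two ways.

First, apply~\eqref{eq:dv} to $\xi=-(w-\E_{\nu_j}w)/9$. As $|\xi|\le1$, we have $e^\xi\le1+\xi+\xi^2$. Therefore
\[
-\frac D9\le\kappa+\frac{\Var_{\nu_j}w}{81}\le\kappa+\frac s9 .
\]
This shows that $L\le9\kappa$ for every valuation $v$.

Second, if $s>0$, then $w$ is not constant and
\[
L\le\frac{D^2}{4s}\le\frac94\cdot\frac{D^2}{\Var_{\nu_j}w},
\]
because $|D|-s\le D^2/(4s)$. If $s=0$, then $D=L=0$. A move $\pi$ of $B_j$ fixes all other blocks. So by~\eqref{eq:equi}, replacing $v$ by $v^\pi$ replaces $w$ by $w^\pi$. It follows that $w$ is $\Lambda$-symmetric when $v\sim\mu_{B_j}$, and Lemma~\ref{lem:one} gives $\E_{v\sim\mu_{B_j}}L\le57\Lambda^2\kappa/k$.

Combining the two bounds through~\eqref{eq:dom2}, we get $\E_{v\sim\mu}L\le(57\lambda\Lambda^2/k+9\delta)\kappa\le\eta\kappa$.
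\end{proof}

Let $L(v)=\sum_j\E_{y\sim\gamma}L_j(v,y)\ge0$ be the total loss. We average~\eqref{eq:step} over $y\sim\gamma$ and sum over $j$. Since $\psi(0)=0$, $\psi(1)=2$ and $\psi(p)\ge p$, we obtain
\[
2\,\nu\bigl(\fav_v\in I\mid G\bigr)=\E_\gamma\psi(M_r)\ge p-L(v).
\]
The event in Lemma~\ref{lem:many} thus forces $L(v)>p/2$. By Claim~\ref{clm:loss} and~\eqref{eq:chain}, $\E_vL(v)\le\eta\ln(1/\nu(G))$. Markov's inequality finishes the proof. \qed

\subsection{A single block: The proof of Lemma~\ref{lem:one}}\label{sec:one}

In this subsection $\Gamma=\Gamma_B$, the letter $h$ denotes a uniformly random element of $\Gamma$, and $S,T$ denote sets of cells of $B$. Norms and inner products of functions on $\Omega_B$ are taken in $L^2(\nu_B)$. For every fixed $x$, the point $x\circ h$ is uniform on $\Omega_B$.

Replace $w$ by $(w-\E_{\nu_B}w)/(\Var_{\nu_B}w)^{1/2}$, or by $0$ if $w$ is constant. This commutes with moves, so $w$ stays $\Lambda$-symmetric. Now $w$ has mean zero and $\|w\|\le1$. Writing $D(w)=\E_\gamma w$, we must show that $\E_wD(w)^2\le25\Lambda^2\kappa/k$. Since moves are closed under inverses, $\Lambda$-symmetry gives
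\begin{equation}\label{eq:avg}
\E_wD(w)^2\le\Lambda\E_w\E_hD(w^h)^2 .
\end{equation}

Let $w=\sum_{S\ne\emptyset}w_S$ be the orthogonal (Efron--Stein) decomposition of $w$ on the product space $\prod_cX_c$; see~\cite[Chapter~8]{OD}. The function $w_S$ depends only on the coordinates in $S$, and it averages to zero over any one of them. Also $\sum_S\|w_S\|^2=\|w\|^2$.

If a cell $c$ lies in $S$ but not in $S'$, then averaging over the factor $\Sym(c)$ of $\Gamma$ annihilates $D(w_S^h)$ and does not affect $D(w_{S'}^h)$. So the random variables $D(w_S^h)$ are orthogonal. With $w'=\sum_{|S|>k/2}w_S$, we obtain
\begin{equation}\label{eq:split}
\E_hD(w^h)^2=\sum_{1\le|S|\le k/2}\E_hD(w_S^h)^2+\E_hD\bigl((w')^h\bigr)^2 .
\end{equation}
The two terms need different arguments. Exchanges spread the small sets over many cells, and the group $\Gamma$ alone takes care of the large sets.

\begin{claim}\label{clm:low}
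$\E_w\sum_{1\le|S|\le k/2}\E_hD(w_S^h)^2\le4\Lambda\kappa/k$.
\end{claim}

\begin{claim}\label{clm:high}
For every $w$ with $\|w\|\le1$, it holds that $\E_hD((w')^h)^2\le21\kappa/k$.
\end{claim}

Given the claims, \eqref{eq:avg} and~\eqref{eq:split} yield $\E_wD(w)^2\le\Lambda(4\Lambda+21)\kappa/k\le25\Lambda^2\kappa/k$, which is Lemma~\ref{lem:one}.

\begin{proof}[Proof of Claim~\ref{clm:low}]
For a cell $c\notin T$, let $\kappa(c\mid T)=\ln|X_c|-\mathrm{H}(x_c\mid x_T)$, where $\mathrm{H}$ is Shannon entropy under $\gamma$. This is the expected relative entropy, with respect to $\nu_c$, of the conditional distribution of $x_c$ given $x_T$. We have $\mathrm{H}(x)\le\sum_{c\in T}\ln|X_c|+\sum_{c\notin T}\mathrm{H}(x_c\mid x_T)$ and $\kappa=\sum_c\ln|X_c|-\mathrm{H}(x)$. Hence, for every $T$,
\begin{equation}\label{eq:super}
\sum_{c\notin T}\kappa(c\mid T)\le\kappa .
\end{equation}

Fix $w$, a set $S$ and a cell $c\in S$, and let $T=S\setminus\{c\}$. For $x\in\Omega_B$, let $\Phi(x)\in L^2(\Gamma)$ be the function $h\mapsto w_S(x\circ h)$. It depends only on $x_T$ and $x_c$, and its norm equals $\|w_S\|$ for every $x$. For fixed $x_T$, its average over a uniform $x_c$ is zero. The triangle inequality, Pinsker's inequality and Jensen's inequality now give
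\[
\Bigl(\E_hD(w_S^h)^2\Bigr)^{1/2}=\Bigl\|\E_{x\sim\gamma}\Phi(x)\Bigr\|_{L^2(\Gamma)}
\le\|w_S\|\E_{x_T\sim\gamma}\bigl\|\gamma(x_c=\cdot\mid x_T)-\nu_c\bigr\|_1\le\|w_S\|\sqrt{2\kappa(c\mid T)} .
\]
We square this and average over the choice of $c\in S$. With $a_S=\E_w\|w_S\|^2$, the quantity in the claim is at most
\begin{equation}\label{eq:lowsum}
\sum_{T:\,|T|+1\le k/2}\ \frac2{|T|+1}\sum_{c\notin T}a_{T\cup\{c\}}\,\kappa(c\mid T).
\end{equation}

Let $c,c'\notin T$ be distinct cells of equal size, and let $\sigma$ be their exchange. Then $\|(w^\sigma)_{T\cup\{c'\}}\|=\|w_{T\cup\{c\}}\|$, so $a_{T\cup\{c\}}\le\Lambda a_{T\cup\{c'\}}$. The last inequality also holds for $c'=c$. For each $T$ in~\eqref{eq:lowsum}, at least $k-|T|\ge k/2$ cells outside $T$ have the same size as $c$. Averaging over them,
\[
a_{T\cup\{c\}}\le\frac{2\Lambda}k\sum_{c'\notin T}a_{T\cup\{c'\}} .
\]
The right side does not depend on $c$. By~\eqref{eq:super}, the sum~\eqref{eq:lowsum} is therefore at most
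\[
\frac{4\Lambda\kappa}k\sum_T\frac1{|T|+1}\sum_{c'\notin T}a_{T\cup\{c'\}}=\frac{4\Lambda\kappa}k\sum_{S\ne\emptyset}a_S\le\frac{4\Lambda\kappa}k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:high}]
Let $U_c$ be the space of complex functions on $X_c$ with mean zero. As a representation of $\Sym(c)$, it has no one-dimensional subrepresentation. Indeed, such a subrepresentation would be trivial or the sign representation. An invariant function is constant, because the action on $X_c$ is transitive, and so it is zero. A function that transforms by the sign is also zero, because each point of $X_c$ is fixed by a transposition. (This is why a cell gives every bundle at least two items.)

The irreducible representations of $\Gamma$ are tensor products of irreducible representations of its factors. Hence every nonzero $\Gamma$-invariant subspace of $U=\bigoplus_{|S|>k/2}\bigotimes_{c\in S}U_c$ has dimension at least $2^{k/2}$. Note that $w'\in U$.

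The operator $g\mapsto\E_h\langle g,(w')^h\rangle(w')^h$ is positive semidefinite and commutes with $\Gamma$. Its range lies in $U$, and its trace is $\|w'\|^2\le1$. Each of its nonzero eigenvalues has multiplicity at least $2^{k/2}$, and is thus at most $2^{-k/2}$. It follows that for every real function $g$,
\begin{equation}\label{eq:quasi}
\E_h\langle g,(w')^h\rangle^2\le2^{-k/2}\|g\|^2 .
\end{equation}

Let $\rho$ be the density of $\gamma$ with respect to $\nu_B$, and let $R=2^{k/4}$. Write $\rho-1=g_1+g_2$, where $g_1=\min\{\rho,R\}-1$ and $g_2=\max\{\rho-R,0\}$. As $w'$ has mean zero, $D((w')^h)=\langle g_1+g_2,(w')^h\rangle$.

We have $\kappa=\E_{\nu_B}\phi(\rho)$ for the nonnegative convex function $\phi(t)=t\ln t-t+1$. This function satisfies $\phi(1)=\phi'(1)=0$ and $\phi''\ge1/R$ on $(0,R]$, and it is increasing beyond $R$. Hence $\phi(\rho)\ge g_1^2/(2R)$, and so $\|g_1\|^2\le2R\kappa$. Convexity also gives $\phi(t)\ge(t-R)\ln R$ for $t\ge R$, and so $\E_{\nu_B}g_2\le\kappa/\ln R$.

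For every $x$, the function $h\mapsto w'(x\circ h)$ has norm $\|w'\|\le1$ in $L^2(\Gamma)$. By the triangle inequality, and since $0\le\E_{\nu_B}g_2\le1$,
\[
\E_h\langle g_2,(w')^h\rangle^2\le\Bigl(\E_{\nu_B}g_2\Bigr)^2\le\frac{\kappa}{\ln R}.
\]
Together with~\eqref{eq:quasi} for $g_1$, this gives
\[
\E_hD\bigl((w')^h\bigr)^2\le2\cdot2^{-k/2}\cdot2R\kappa+\frac{2\kappa}{\ln R}=\left(4k\,2^{-k/4}+\frac8{\ln2}\right)\frac\kappa k\le\frac{21\kappa}k .
\]
The last step uses $k\,2^{-k/4}\le4/(e\ln2)<2.2$.
\end{proof}

\subsection{Groups of agents}

Suppose that $N$ agents are partitioned into $n\ge2$ nonempty groups, and that all members of group $a$ share the bundle $A_a$. Let $a_i$ be the group of agent $i$. An allocation is EF if $v_i(A_{a_i})\ge v_i(A_a)$ for all $i$ and $a$.

\begin{theorem}\label{thm:groups}
Let the number of groups $n$ divide $m$, and suppose that the $N$ valuations satisfy the hypothesis of Theorem~\ref{thm:line}. Then no EF allocation exists with probability at most $O(N^2n^2\log n\cdot(n\eps+1/m))$.
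\end{theorem}

\begin{proof}
Use the layout from the proof of Theorem~\ref{thm:line}, with $\eta$ as in~\eqref{eq:eta}. The case $k=0$ is again trivial. Let $G_t$ be the set of $x\in\Omega$ with $\fav_{v_i}(x)=a_i$ for all $i\le t$. Then $\nu(G_1)=1/n$. Condition on the first $t\ge1$ agents, and suppose that $\nu(G_t)\ge(4n)^{-t}$. By Lemma~\ref{lem:many} with $I=\{a_{t+1}\}$, we have $\nu(G_{t+1})\ge(4n)^{-t-1}$ except with probability at most $2\eta nt\ln(4n)$. Summing over $t<N$, the set $G_N$ is empty with probability at most $\eta N^2n\ln(4n)$. Every allocation in $G_N$ is EF.
\end{proof}

\subsection{Other sources of noise}

The hypotheses of Theorems~\ref{thm:line} and~\ref{thm:blocks} are easy to check in models other than Mallows renaming. In the following examples the agents are independent, $n$ is fixed, and $n$ divides $m$.

\paragraph{Common qualities with private noise.}
Item $j$ has a public quality $\theta_j$, where $0\le\theta_j-\theta_{j+1}\le\Delta$. Agent $i$ perceives the quality $\theta_j+Z_{ij}$, where the $Z_{ij}$ are independent Laplace variables of scale $\beta$. Her value for a bundle is an arbitrary (measurable) function $F_i$ of the multiset of its perceived qualities. Swapping the names of $j$ and $j+1$ shifts two Laplace densities by at most $\Delta$ each, so her valuation is $(2\Delta/\beta)$-neutral. An EF allocation exists with probability $1-O(\Delta/\beta+1/m)$. For qualities spaced evenly in $[0,1]$, noise of scale $\omega(1/m)$ is enough.

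\paragraph{Similarity graphs.}
Suppose that the items are the vertices of a connected graph, common to all agents, and that $\mu^\tau\le e^\eps\mu$ whenever $\tau$ swaps the ends of an edge. The vertices of a connected graph can be listed so that consecutive ones are at distance at most three~\cite{Kar}. Swapping two such vertices is a product of at most five edge swaps. So $\mu$ is $5\eps$-neutral in this order, and the failure probability is $O(\eps+1/m)$.

\paragraph{Total variation.}
Suppose only that each adjacent swap changes the distribution by at most $\alpha\in(0,1]$ in total variation. Let $b=\min\{m,n\lceil\alpha^{-1/3}/n\rceil\}$, and cut $\items$ into intervals whose sizes are multiples of $n$ in $[b,2b)$. Renaming one interval changes the distribution by at most $2b^2\alpha$. Averaging over these renamings shows that the distribution is $(1,2b^2\alpha)$-neutral on each interval. By Theorem~\ref{thm:blocks}, the failure probability is $O(\alpha^{1/3}+1/m)$.

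\section{The Limits of Local Renaming}\label{sec:limits}

We now show that the rates above are tight for fixed $n$, and that envy-freeness cannot be strengthened to SD-envy-freeness. We use the following description of an $\eps$-Mallows permutation $\pi$. For $j=1,\dots,m$ in turn, $\pi(j)$ is the $(Y_j+1)$-th smallest name not yet used. The $Y_j$ are independent, and $\Pr[Y_j=\ell]\propto e^{-\eps\ell}$ for $0\le\ell\le m-j$. This is the right distribution because $\inv(\pi)=\sum_jY_j$.

\subsection{The rates are tight for a fixed number of bundles}

The construction is the birthday argument of~\cite{BHPV}. We state it for groups. Individual agents are the case $N=n$.

\begin{theorem}\label{thm:lower}
Let $0\le\eps\le1$, and consider $N$ agents in groups of at most $2N/3$ agents each. If every agent starts from the valuation $v(S)=\mathbf{1}[1\in S]$, then after $\eps$-Mallows renaming,
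\[
\Pr[\text{no EF allocation exists}]\ge\Omega\left(\min\left\{1,N^2\left(\eps+\frac1m\right)\right\}\right).
\]
\end{theorem}

\begin{proof}
Agent $i$ wants only the item $\pi_i(1)$. If two agents in different groups want the same item, then no allocation is EF. Let $q=e^{-\eps}$. The wanted item is $j$ with probability $p_j=p_1q^{j-1}$, where $p_1\ge\max\{1/m,1-q\}\ge\max\{1/m,\eps/2\}$. Summing the geometric series gives
\[
s_2:=\sum_jp_j^2=p_1\frac{1+q^m}{1+q}\ge\frac{p_1}2,\qquad s_3:=\sum_jp_j^3\le p_1s_2\le2s_2^2 .
\]

Divide the groups into two sides with at least $N/3$ agents each. To do so, take one group of size at least $N/3$ if there is one, and otherwise add groups until the total first reaches $N/3$. Let $P$ be the number of pairs of agents on opposite sides. Then $P\ge2N^2/9$ and $N\le2P$. Let $Z$ count the pairs of this kind that want the same item. We have $\E Z=Ps_2\in\Omega(N^2(\eps+1/m))$. Each pair shares an agent with at most $N$ others, so
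\[
\E Z^2\le Ps_2+PNs_3+P^2s_2^2\le\E Z+5(\E Z)^2 .
\]
By the Cauchy--Schwarz inequality, $\Pr[Z>0]\ge\E Z/(1+5\E Z)$.
\end{proof}

Both terms of Theorem~\ref{thm:blocks} are needed as well. Let each agent want a single item, drawn independently and uniformly from a set $Q$. Then no EF allocation exists with probability at least $1/|Q|$. If $Q$ consists of $\lceil b/\lambda\rceil$ items from one block of size $b$, the valuations are $(\lambda,0)$-neutral on every block. If $0<\delta\le1$ and $Q$ has one item in each of $\lceil1/\delta\rceil$ blocks, they are $(1,\delta)$-neutral on every block. The failure probabilities are $\Omega(\min\{1,\lambda/b\})$ and $\Omega(\delta)$, respectively.

\subsection{SD-envy-freeness needs more noise}

Suppose that each agent ranks the items. An allocation is \emph{SD-envy-free} if, for all agents $i,j$ and every $t$, the bundle $A_i$ contains at least as many of agent $i$'s top $t$ items as $A_j$ does. This is equivalent to the definition in~\cite{BHPV}. Under uniform renaming, such allocations exist with high probability when $n$ divides $m$ and $m\in\omega(n^2)$~\cite{BHPV}.

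\begin{theorem}\label{thm:sd}
Fix $n\ge2$, and let $\eps=\eps(m)>0$ satisfy $1/\eps\le(\ln m)/(2n)$. If every agent starts from the ranking $1\succ2\succ\dots\succ m$, then after $\eps$-Mallows renaming, the probability that an SD-envy-free allocation exists tends to $0$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Agent $i$ has the ranking $\pi_i(1)\succ\pi_i(2)\succ\cdots$. If every agent's top $t$ items are exactly $[t]$, then an SD-envy-free allocation must split $[t]$ evenly. It therefore suffices to find such a $t$ that is not divisible by $n$.

Let $Y_{ij}$ be the variables that generate $\pi_i$. Agent $i$'s top $t$ items are $[t]$ exactly when $Y_{ij}\le t-j$ for all $j\le t$. Each $Y_{ij}$ is a geometric variable conditioned on being at most $m-j$. So we can couple these variables with independent $Y'_{ij}\ge Y_{ij}$ that satisfy $\Pr[Y'_{ij}\ge\ell]=e^{-\eps\ell}$ for all integers $\ell\ge0$.

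Let $L$ be the least multiple of $n$ that is at least $2\ln(nm)/\eps$, so that $L\in O(\log^2m)$. With probability at least $1-1/(nm)$, all the $Y'_{ij}$ are less than $L$. For $t\in\{L+1,2L+1,\dots\}\cap[m]$, let $E_t$ be the event that $Y'_{ij}\le t-j$ for all $i$ and all $j$ with $t-L<j\le t$. None of these $t$ is divisible by $n$. If $E_t$ occurs and all the $Y'_{ij}$ are less than $L$, then every agent's top $t$ items are $[t]$.

The events $E_t$ involve disjoint sets of variables, so they are independent. Each has probability
\[
\prod_{\ell=1}^L\bigl(1-e^{-\eps\ell}\bigr)^n\ge\exp\left(n\int_0^\infty\ln\bigl(1-e^{-\eps s}\bigr)\,ds\right)=e^{-n\zeta(2)/\eps}\ge m^{-\zeta(2)/2}\ge m^{-5/6},
\]
where $\zeta(2)=\sum_{\ell\ge1}\ell^{-2}<5/3$. There are $\lfloor(m-1)/L\rfloor$ such events. The probability that none occurs is at most $\exp(-\Omega(m^{1/6}/\log^2m))$, which tends to $0$.
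\end{proof}

\section{Conclusion}

We have shown that envy-freeness needs much less symmetry than uniform renaming provides. For a fixed number $n$ of independent agents with arbitrary valuations, and $m$ divisible by $n$, it is enough that neighboring items in a common order be nearly interchangeable. The worst-case failure probability for $\eps$-neutral agents with $\eps\le1$ is then $\Theta(\eps+1/m)$.

We leave three questions open. The first is the dependence on $n$: the coefficient of $\eps$ is $O(n^4\log n)$ in our upper bound and $\Omega(n^2)$ in our lower bound. The second is whether each agent may have her own order of the items. Our proof uses cells that are short for all agents at once. The third concerns a constant bias. Suppose that swapping \emph{any} two items changes probabilities by a factor of at most $2$. Does an envy-free allocation then exist with probability tending to $1$, for fixed $n$, as $m$ grows through multiples of $n$?

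\end{document}
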